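# An Asymptotically Exact Bound and a Limit Law for a Multiple Depot, Multiple Traveling Salesman Problem with Random Dubins Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the Multiple Depot, Multiple Traveling Salesman Problem for Dubins vehicles of turning radius $r$, when $n$ targets with prescribed headings are drawn independently and uniformly from a square of side $L\ge r$ that contains the depots. Let $\lambda=nr^2/L^2\ge1$. For independent, uniform headings, an $O(n^3)$ algorithm finds, with high probability, a solution within a factor $1+O(\lambda^{-1/8})$ of the assignment bound on the transformed graph of Oberlin, Rathinam and Darbha. For arbitrary headings fixed in advance, the factor is $1+O(\lambda^{-1/9})$. The assignment bound is therefore asymptotically exact as $\lambda\to\infty$, whereas even the Held–Karp bound fails to be so on random Euclidean instances. For fixed $L,r$ and uniform headings, the optimal cost divided by $n^{3/4}$ is also shown to converge almost surely to a positive constant.**

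***Index Terms*— Traveling salesman, Dubins vehicle, Multiple Depot Routing, Probabilistic analysis.**

## I. Introduction

The Multiple Depot, Multiple Traveling Salesman Problem (**MDMTSP**) for fixed wing aircraft is the following. A *configuration* is a location in the plane together with a heading. There are $m\ge1$ depots and $n$ targets, all of which are distinct configurations. The cost of traveling from one configuration to another is the length of a shortest path between them with turning radius at least $r$ [2]. Each depot has one salesman, who either stays idle or makes a closed tour from that depot. The tours must be chosen so that

- every target lies on some tour, and
- the total cost is as small as possible.

We denote the optimal cost by $C_{opt}$.

Oberlin, Rathinam and Darbha [1] transform this problem into a single Asymmetric Traveling Salesman Problem (ATSP) with the same optimal cost. Each depot $V_i$ gets a copy $V_i'$, and the edges from the targets to $V_i$ are redirected to $V_i'$. The edges $(V_i,V_i')$ and $(V_i',V_{i+1})$, with indices modulo $m$, cost zero. The edges from depots to targets and between targets keep their costs. All other edges get a penalty that is at least the cost of a feasible tour.

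The *assignment bound* $C_{ap}$ is the least cost of a loop-free set of edges that enters and leaves each vertex of the transformed graph once. Adding the subtour constraints to this linear program gives the Held–Karp bound $C_{hk}$. Thus $C_{ap}\le C_{hk}\le C_{opt}$.

Our motivation comes from the experiments in [1], which use random locations and headings. There, the relative gap between a heuristic tour and a lower bound falls when targets are added, and generally also when the square is made smaller. *Does the gap between the optimum and such a lower bound tend to zero?*

We show that it does, even for the assignment bound. Both trends appear in our estimate through one parameter,
$$\lambda=nr^2/L^2 .$$
Throughout, the target locations are independent and uniform in a square $Q$ of side $L\ge r$. The depots may be anywhere in $Q$, and may be chosen after the targets. We consider two models for the headings of the targets:

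- **Uniform headings:** they are uniform, and independent of each other and of the locations, as in [1].
- **Fixed headings:** they are arbitrary, but are chosen before the locations are drawn.

Section II bounds the gap in both models by means of an algorithm. Section III proves a limit law for the optimal cost under uniform headings.

### A. Literature Review

For asymmetric costs satisfying the triangle inequality, the transformation in [1] extends Rao's two-depot transformation [3] to any number of depots. Christalla and Traub [4] give a $(12+2\sqrt2+\epsilon)$-approximation for this general problem.

For random Euclidean instances, Beardwood, Halton and Hammersley [5] prove that the optimal cost is asymptotic to a constant times $\sqrt n$. Goemans and Bertsimas [6] prove the same for the Held–Karp bound, and Frieze and Pegden [7] show that its constant is strictly smaller. For independent uniform edge costs, Karp [8] shows that patching an optimal assignment is asymptotically optimal. His argument relies on the optimal assignment being a uniformly random permutation, and geometric costs lack this symmetry.

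For a Dubins vehicle that may choose its headings, Savla, Frazzoli and Bullo [9] show that the optimal cost has order $n^{2/3}$. Le Ny, Feron and Frazzoli [10] study algorithms that assign headings and then solve an ATSP. Adler, Gal and Karaman [11], [12] obtain the order $n^{1-1/\gamma}$ for broad classes of vehicles, where $\gamma$ describes the volume of small reachable sets. Our exponent $3/4$ corresponds to $\gamma=4$ and is not claimed as new. These estimates all leave at least a constant factor between the upper and lower bounds. To our knowledge, neither a limit constant nor an asymptotically optimal polynomial time algorithm was known for dense random Dubins instances.

We borrow three ideas. Joining cycles by a second tour through representatives is due to Frieze, Galbiati and Maffioli [13]. The averaging step in Lemma 2.1 is the balancedness argument for permutation games [14]. Bounding costs from below by the size of reachable sets is standard [9], [12].

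## II. Patching an Optimal Assignment

The first main result is the following theorem.

**Theorem 2.1:** Let $L\ge r$ and $\lambda\ge1$. Put $\alpha=1/8$ for uniform headings and $\alpha=1/9$ for fixed headings. There is an absolute constant $K$ and an algorithm, using $O(n^3)$ operations on real numbers, that returns a feasible solution of the MDMTSP whose cost satisfies
$$\frac{C_{alg}-C_{ap}}{C_{ap}}\le K\lambda^{-\alpha}$$
with probability at least $1-4\exp(-n^{1/9}/K)$. The expectation of the left side is also at most $K\lambda^{-\alpha}$.

The algorithm solves an assignment problem for a slightly larger turning radius, and uses the spare curvature to join the resulting cycles. Randomness enters in showing that the larger radius costs little.

We scale so that $r=1$ and $Q=[-L/2,L/2]^2$. A configuration $a=(x,y,\theta)$ is identified with the rigid motion that carries $(0,0,0)$ to $a$, so $a^{-1}b$ is $b$ as seen from $a$. An *$s$-path* is a curve of configurations with $\dot x=\cos\theta$, $\dot y=\sin\theta$ and $|\dot\theta|\le1/s$. Let $d_s(a,b)$ be the length of a shortest $s$-path from $a$ to $b$.

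Rigid motions preserve $s$-paths, and magnifying the plane by $s$ turns 1-paths into $s$-paths. For $s\ge1$, every $s$-path is a 1-path. We also use four elementary facts.

- **(F1)** A closed $s$-path of positive length has length at least $2\pi s$, since its total absolute curvature is at least $2\pi$.
- **(F2)** $d_s(a,b)\le|a-b|+15s$, where $|a-b|$ is the distance between the locations. A left turn, a straight segment and a left turn achieve this.
- **(F3)** The graph of a function with $|f''|\le1$ is a 1-path. An $s$-path with headings in $[-\omega,\omega]$, $\omega<\pi/2$, is a graph with $|f''|\le(\sec^3\omega)/s$.
- **(F4)** The cubic $p$ on $[0,t]$ with $p(0)=p'(0)=0$, $p(t)=u$ and $p'(t)=v$ satisfies $|p''|\le6|u|/t^2+4|v|/t$.

McDiarmid's inequality [15] will be used in the following form. If a function of $n$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(nc^2))$. The same bound holds for the lower tail.

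Define $\bar d_s(a,b)=d_s(a,b)$ for $a\ne b$, and $\bar d_s(a,a)=2\pi s$. By (F1), $\bar d_s$ satisfies the triangle inequality. For targets $X=(X_1,\dots,X_n)$, let
$$Z_s=Z_s(X)=\min_{\Pi}\sum_{i=1}^n\bar d_s(X_i,X_{\Pi(i)}),$$
where $\Pi$ ranges over all permutations. An optimal permutation gives a family of closed $s$-paths of total length $Z_s$ through the targets, with a circle for each fixed point. We call these closed paths *cycles*.

**Proposition 2.1:** Let $\gamma=4$ for uniform headings and $\gamma=3$ for fixed headings.

1) Deleting a target decreases $Z_s$ by an amount in $[0,2\pi s]$. For $1\le s\le2$,
$$\Pr(|Z_s-\mathbb EZ_s|>t)\le2\exp\left(-t^2/(8\pi^2n)\right).\tag{1}$$
2) $Z_1\le C_{ap}$.
3) $\mathbb EZ_1\ge\frac14L^2\lambda^{1-1/\gamma}$.

*Proof:* A target can be shortcut out of its cycle without increasing the cost, and it can be put back as a fixed point at cost $2\pi s$. Hence moving one target changes $Z_s$ by at most $2\pi s$, and McDiarmid's inequality gives (1).

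For property 2, take an optimal assignment on the transformed graph that has no penalty edge. It contains an edge from $V_i$ to a target exactly when it omits $(V_i,V_i')$. This happens exactly when it contains an edge from a target to $V_i'$. Delete the edges $(V_i,V_i')$ and $(V_i',V_{i+1})$, and identify each copy with its depot. What remains is a set of disjoint loop-free directed cycles covering the targets. Shortcutting the depots, using the triangle inequality for $\bar d_1$, gives a permutation of cost at most $C_{ap}$.

For property 3, let $\delta=(2\lambda)^{-1/\gamma}\le1$. If $d_1(a,b)\le\delta$, then $a^{-1}b$ has $0\le x\le\delta$, $|y|\le\delta^2/2$ and $|\theta|\le\delta$. So $\Pr(d_1(X_i,X_j)\le\delta)\le\delta^\gamma/L^2$ for $i\ne j$. With probability at least $1/2$, every edge leaving $X_i$ therefore costs at least $\delta$. Thus $\mathbb EZ_1\ge n\delta/2$, which gives the claim. ■

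The distance $d_s(a,b)$ can jump when $s$ increases. The next lemma shows that the expected assignment cost cannot.

**Lemma 2.1:** For every $s\ge1$, $\mathbb EZ_s\le s^3\,\mathbb EZ_1$.

*Proof:* We may condition on the headings. Let $I'$ contain each index independently with probability $s^{-2}$, independently of $X$. For fixed $X$, let $P_{I'}$ be an optimal permutation matrix for $Z_s(X_{I'})$, padded with zeros to size $n\times n$. The matrix $s^2\,\mathbb E_{I'}P_{I'}$ is doubly stochastic, so it is a convex combination of permutation matrices by Birkhoff's theorem. Therefore
$$Z_s(X)\le s^2\,\mathbb E_{I'}Z_s(X_{I'}).$$

Now let $I$ be the set of indices of the targets located in $Q/s$. After magnification by $s$, the labelled family $X_I$ has the same distribution as $X_{I'}$. Hence
$$\mathbb EZ_s(X_{I'})=s\,\mathbb EZ_1(X_I)\le s\,\mathbb EZ_1(X),$$
where the last step is property 1 of Proposition 2.1. ■

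For $h^2\le h'\le h\le1$, we partition the configurations into *$(h,h')$-cells*. Divide the headings into $\lceil2\pi/h\rceil$ equal intervals. For each interval, tile the plane with $h\times h'$ rectangles whose side of length $h$ is parallel to a heading in that interval. A cell is the product of such a rectangle and its interval. If $b$ and $b'$ share a cell, then $b^{-1}b'$ satisfies
$$|x|\le2h,\qquad|y|\le2h',\qquad|\theta|\le h.\tag{2}$$
The configurations located in a square of side $R\ge1$ meet $O(R^2/(h^2h'))$ cells.

In the rest of this section, $0<\eta\le1/10$, $s=1+\eta$, $h=\eta^2/1000$ and $h'=h\eta$.

**Lemma 2.2:** Suppose that an $s$-path of length $t\ge\eta$ leads from $a$ to $b$, and that $b'$ lies in the cell of $b$. Then $d_1(a,b')\le t+\eta$.

*Proof:* Choose coordinates in which $b=(0,0,0)$, and write $b'=(x_0,y_0,\theta_0)$. By (F3), the last $\eta$ units of the path form the graph of a function $f$ on $[-\xi,0]$, where $\eta\cos\eta\le\xi\le\eta$ and
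$$|f''|\le\frac{\sec^3\eta}{1+\eta}\le1-\frac\eta2 .$$
Extend $f$ by zero to the right.

Let $p$ be the cubic on $[-\xi,x_0]$ that vanishes together with its derivative at $-\xi$, and has $p(x_0)=y_0-f(x_0)$ and $p'(x_0)=\tan\theta_0-f'(x_0)$. By (2), $|p(x_0)|\le4h\eta$ and $|p'(x_0)|\le4h$, and the interval has length between $\eta/2$ and $3\eta/2$. By (F4), $|p''|\le128h/\eta\le\eta/2$.

So the graph of $f+p$ is a 1-path ending at $b'$. Its slope is at most $\tan\eta+3\eta/2<0.3$ in absolute value, so its length is at most $2\eta$. Substitute it for the last $\eta$ units of the given path. ■

**Lemma 2.3:** For any targets and depots in $Q$, the algorithm below returns a feasible solution with
$$C_{alg}\le(1+\eta)Z_{1+\eta}+O(L^2\eta^{-5}).$$

*Proof:* Apply the following steps.

1) Compute the cycles of an optimal permutation for $Z_s$. On each cycle, place equally spaced *sample* configurations, with spacing in $[h/2,h]$. All the cycles are initially unmarked.

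2) While an unmarked cycle remains, mark one and begin a *run* at one of its targets. From the current configuration, inspect in order the samples of the cycle just marked that lie between $\eta$ and $1$ units ahead.
   - An inspection *succeeds* if the cell of the sample contains a sample $b'$ of an unmarked cycle. In that case, travel from the current configuration to $b'$ by a shortest 1-path, mark that cycle, and continue the run from $b'$.
   - If all these inspections fail, close the run by a shortest 1-path back to its start.

3) Make a closed 1-path through $V_1$ and the starts of all the runs. Visit them in the order of a serpentine sweep over unit squares covering $Q$.

4) The cycles, the runs and the sweep are closed 1-paths, and they are connected through shared configurations. Splice them into one closed 1-path, and shortcut it to a tour of the first salesman. The other salesmen stay idle.

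Let $\Phi$ be the total number of failed inspections. When an inspection of a cell fails, every cycle with a sample in that cell is marked, and the current cycle is the last of them to have been marked. So all the failures in a given cell occur on a single cycle, within an arc of length at most 1.

On such an arc, the distance between two locations is at least half of the arc length between them. The locations in a cell are at most $2h$ apart, so each cell accounts for at most 9 failures. By (F2), all the cycles lie in a square of side $O(L)$. Hence
$$h\Phi=O\left(\frac{L^2}{hh'}\right)=O(L^2\eta^{-5}).$$

By Lemma 2.2, a move that follows $j$ failures on the current cycle has length at most $3\eta+jh$. Each move marks a cycle, and there are at most $Z_s/(2\pi)$ cycles by (F1). Each run ends with at least $1/(2h)$ failures, so there are at most $2h\Phi$ runs.

By (F2), closing a run costs at most the length of its moves plus 15. The runs therefore have total length at most
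$$2\left(\frac{3\eta Z_s}{2\pi}+h\Phi\right)+30h\Phi\le\eta Z_s+32h\Phi.$$
Again by (F2), the sweep has length $O(L^2+h\Phi)$. Adding the length $Z_s$ of the cycles proves the lemma. ■

*Proof of Theorem 2.1:* Take $\eta=\lambda^{-\alpha}/10$ and write $z=\mathbb EZ_1$. Since $6\alpha=1-1/\gamma$, property 3 of Proposition 2.1 gives
$$L^2\eta^{-5}=O(\eta z),\qquad \eta z\ge L^2\lambda^{5\alpha}/40\ge n^{5/9}/40.$$
Apply (1) with $t=\eta z$, and use Lemma 2.1. With the stated probability,
$$Z_1\ge(1-\eta)z\quad\text{and}\quad Z_{1+\eta}\le\left((1+\eta)^3+\eta\right)z.$$
On this event, Lemma 2.3 and property 2 give $C_{alg}\le(1+O(\eta))C_{ap}$.

On every instance, $C_{ap}\ge2\pi$ and $C_{alg}=O(n)$, because $Z_s\le2\pi sn$. Since $\lambda\le n$, the exceptional event contributes $O(n\exp(-n^{1/9}/K))=O(\lambda^{-\alpha})$ to the expectation.

The assignment problem takes $O(n^3)$ operations. There are $O(n/h)=O(n^{5/4})$ samples, and each is inspected at most once. So even exhaustive comparison of the samples stays within this bound. ■

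Some condition on the density is necessary. Take one uniformly random depot, and let $n\to\infty$ with $\lambda\to0$. By (F2), the Dubins costs add only $O(n)=o(L\sqrt n)$ to the Euclidean cost of any integral or fractional tour. By [7], $C_{opt}/C_{hk}$ then stays bounded away from 1 with high probability.

## III. A Limit Law for the Optimal Cost

The second main result determines the growth of the optimal cost to first order.

**Theorem 3.1:** Fix $L\ge r$, and let the headings be uniform. There is a number $\beta(L/r)$, independent of the depots, such that almost surely
$$\lim_{n\to\infty}\frac{C_{opt}}{\sqrt{rL}\;n^{3/4}}=\beta(L/r).$$
The same limit holds for $C_{ap}$, $C_{hk}$ and $C_{alg}$. The function $\beta$ is bounded on $[1,\infty)$, is at least $1/4$, and has a limit as $L/r\to\infty$.

The subdivision argument of [5] does not apply directly. A scaled-down tour violates the turning constraint, and closing up a path inside a small region costs about a full turn. We instead contract short pieces of the cycles at different rates along and across the heading, and use duality in place of joining the pieces.

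Again let $r=1$. In this section, implied constants may depend on $L$. Volume means the measure $dx\,dy\,d\theta$, which is invariant under left and right multiplication and under inversion. Write $F(n)=\mathbb EZ_1$ for $n$ targets. For a sufficiently large integer $N$, put
$$\sigma=N^{-1/400},\quad\ell=\sigma^3,\quad\tau=\sigma^4,\quad\kappa=\sigma^6,\quad s=1+8\sigma.$$
Let $\Omega$ and $\Omega^+$ be the sets of configurations located in $Q$ and $sQ$, respectively.

**Lemma 3.1:** For distinct targets $X_1,\dots,X_n$, there are numbers $w_i\le2\pi$ with sum $Z_1$, and a Borel function $\varphi$ on the configurations, with the following properties.

1) $\varphi(b)\le\varphi(a)+d_1(a,b)$ for all $a,b$.
2) Suppose that $a$ and $b$ are not targets, and that a 1-path of length $t$ from $a$ to $b$ passes through $X_i$ for every $i\in I$. Then $\sum_{i\in I}w_i\le t+\varphi(a)-\varphi(b)$.

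*Proof:* By duality for the assignment problem, there are $\mu_i,\nu_i$ with $\mu_i+\nu_j\le\bar d_1(X_i,X_j)$ for all $i,j$, and $\sum_i(\mu_i+\nu_i)=Z_1$. Put
$$w_i=\mu_i+\nu_i,\qquad\varphi(a)=\min_j\left(d_1(X_j,a)-\mu_j\right).$$
Property 1 follows from the triangle inequality. It also gives property 2 when $I$ is empty.

Otherwise, let $i_1,\dots,i_p$ list $I$ in the order of first visits, and let $j$ attain the minimum for $\varphi(a)$. Since $a$ is not a target,
$$\varphi(a)+d_1(a,X_{i_1})\ge\bar d_1(X_j,X_{i_1})-\mu_j\ge\nu_{i_1}.$$
Also, $d_1(X_{i_u},X_{i_{u+1}})\ge\mu_{i_u}+\nu_{i_{u+1}}$ for $u<p$, and $d_1(X_{i_p},b)-\varphi(b)\ge\mu_{i_p}$. Add these inequalities. ■

The next lemma shows that the ends of the pieces can be fixed before the targets are seen.

**Lemma 3.2:** There is a deterministic list of triples $(a_j,b_j,t_j)$, $j=1,\dots,J$, with all the $a_j,b_j$ in a bounded set independent of $N$, such that:

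1) $d_s(a_j,b_j)\le t_j\le2\tau$, and $\sum_jt_j\le(1+O(\sigma))F(N)$.
2) $J=O(F(N)/\tau)$. The list of the $a_j$ can be matched with the list of the $b_j$ so that matched configurations have the same heading and are $O(\kappa)$ apart.
3) Call a set *coverable* if it lies in the union of $s$-paths $P_1,\dots,P_J$, where $P_j$ goes from $a_j$ to $b_j$ and has length at most $t_j$. Then $N$ independent uniform configurations in $\Omega^+$ are coverable with probability at least $1-\exp(-N^{0.2})$.

*Proof:* We construct the list for $\Omega$ and 1-paths, and magnify it by $s$ at the end.

By (F2), the optimal cycles of all instances lie in one bounded set. This set meets $O(\kappa^{-4})=O(N^{0.06})$ of the $(\kappa,\kappa^2)$-cells. In each such cell $e$, choose a configuration, and move it straight backward and forward by $20\kappa$ to obtain $e^-$ and $e^+$. By (2), (F3) and (F4),
$$d_1(e^-,a)\le25\kappa,\qquad d_1(a,e^+)\le25\kappa\qquad\text{for all }a\in e.\tag{3}$$

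For an instance with $N$ targets, choose optimal cycles by a fixed rule. Cut each cycle into pieces of length $\tau$ and at most one shorter piece. By (F1), there are at most $(1+\tau)Z_1/\tau\le N^2$ pieces. The *profile* of the instance records, for each ordered pair of cells, how many pieces start in the first and end in the second.

There are $\exp(O(N^{0.12}\log N))$ possible profiles. By Markov's inequality, $Z_1\le(1+\sigma)F(N)$ with probability at least $\sigma/2$. So there is a set $\mathcal A$ of instances, of probability at least $\exp(-N^{0.14})$, that satisfy this bound and share one profile.

For each piece of this profile, going from cell $e$ to cell $f$, put $(e^-,f^+,\tau+50\kappa)$ in the list. For each cell $e$, also put in $\lceil N^{0.6}\rceil$ *spare* triples $(e^-,e^+,50\kappa)$.

There are $O(N^{0.66})$ spare triples, while $F(N)\ge N^{3/4}/4$ by Proposition 2.1. Together with (3), this gives property 1 and the bound on $J$. Since the cycles are closed, as many pieces start in each cell as end there. This gives the matching in property 2.

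Let $H$ be the least number of targets of a random instance that must be changed to obtain an instance in $\mathcal A$. Changing one target changes $H$ by at most 1. McDiarmid's inequality for the lower tail gives $\mathbb EH\le N^{0.57}$, and for the upper tail it then gives $\Pr(H>N^{0.6})\le\exp(-N^{0.2})$.

If $H\le N^{0.6}$, take the pieces of a nearest instance in $\mathcal A$ and extend both ends of each by (3). Cover each remaining target with a spare triple of its cell, again by (3). Use straight segments for the unused spare triples. This proves property 3. ■

Define the *windows*
$$W(u)=\{|x|\le u\ell,\ |y|\le u\ell^2,\ |\theta|\le u\ell\},\qquad W=W(1),\qquad W^+=W(1+4\sigma).$$
An $s$-path of length at most $2\tau=2\sigma\ell$ that meets $W$ starts in $W^+$. One that starts in $W^+$ stays in $W(2)$. For $0<\varepsilon\le1$, define $D:W(2)\to W(2)$ by
$$D(x,y,\theta)=\left(\varepsilon x,\ \varepsilon^2y,\ \arctan(\varepsilon\tan\theta)\right).$$

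**Proposition 3.1:** Let $P$ be an $s$-path in $W(2)$ from $a$ to $b$, of length at most $t$.

1) $D(P)$ is a 1-path of length at most $\varepsilon t$.
2) The Jacobian of $D$ lies between $\varepsilon^4$ and $(1+\sigma)\varepsilon^4$.
3) If the first and second derivatives of a function $\Psi$ are bounded by $B$ on $W(2)$, then
$$\Psi(Da)-\Psi(Db)=\varepsilon\left(\Psi(a)-\Psi(b)+O(B\ell t)\right).$$

*Proof:* By (F3), $P$ is the graph of a function $f$ with $|f''|\le\sec^3(2\ell)/s\le1$. Its image is the graph of $\varepsilon^2f(x/\varepsilon)$. This function has the same bound on its second derivative, and its slope and the length of its domain are multiplied by $\varepsilon$. This proves property 1.

The Jacobian is $\varepsilon^4(1+\tan^2\theta)/(1+\varepsilon^2\tan^2\theta)$, which gives property 2.

For property 3, parametrize $P$ by $x$. Since $f'=O(\ell)$, the derivative of $\Psi$ along $P$ is
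$$\Psi_x+\Psi_yf'+\Psi_\theta\frac{f''}{1+f'^2}=\Psi_x(0)+\Psi_\theta(0)f''+O(B\ell).$$
The derivative of $\Psi\circ D$ along $P$ is
$$\varepsilon\Psi_x+\varepsilon^2\Psi_yf'+\varepsilon\Psi_\theta\frac{f''}{1+\varepsilon^2f'^2}=\varepsilon\left(\Psi_x(0)+\Psi_\theta(0)f''+O(B\ell)\right).$$
Integrate both expressions and compare. ■

**Lemma 3.3:** For large $N$ and $N\le n\le N^2$,
$$\frac{F(n)}{n^{3/4}}\le\left(1+O(N^{-1/400})\right)\frac{F(N)}{N^{3/4}}.$$

*Proof:* Put $q=(1-\sigma)N/n$, and choose $\varepsilon$ so that $(1+\sigma)s^2\varepsilon^4=q$. For a configuration $g$, let $S_g(a)=gD(g^{-1}a)$ be the contraction centered at $g$. Let $\rho(k)=\sigma^{-3}\rho_0(k/\sigma)$, where $\rho_0$ is a fixed smooth probability density supported in $[-1,1]^3$. Thus $\rho$ is a density on rigid motions $k$ near the identity.

Draw $n$ targets, and put
$$I(k,g)=\{i:X_i\in kgD(W)\}.$$
Let $\mathcal G$ be the set of configurations located in $(1+6\sigma)Q$. For $k$ in the support of $\rho$, the motion $k^{-1}$ moves each point of $Q$ by at most $2.2\sigma L$. Hence $I(k,g)$ is empty unless $g\in\mathcal G$. Also, $gW\subset\Omega^+$ for $g\in\mathcal G$.

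*Step 1: most windows can be covered.* Fix $k$ and $g\in\mathcal G$. Call $(k,g)$ *good* if the preimages under $kS_g$ of the targets indexed by $I(k,g)$ form a coverable set, and *bad* otherwise.

Each target independently contributes either nothing or one preimage in $gW$. By Proposition 3.1, the density of this preimage is at most
$$(1+\sigma)\varepsilon^4/\mathrm{vol}(\Omega)=q/\mathrm{vol}(\Omega^+).$$
The preimages can therefore be coupled to be a subset of a $\mathrm{Binomial}(n,q)$ number of independent uniform configurations in $\Omega^+$. By Chernoff's bound, this number exceeds $N$ with probability at most $\exp(-\sigma^2N/2)$. Subsets of coverable sets are coverable, so
$$\Pr\left((k,g)\text{ is bad}\right)\le2\exp(-N^{0.2}).\tag{4}$$

*Step 2: an inequality for one window.* Take $w_i$ and $\varphi$ from Lemma 3.1. We claim that, for each $g\in\mathcal G$ and almost every $k$,
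$$\sum_{i\in I(k,g)}w_i\le\sum_{j:\,a_j\in gW^+}\left[\varepsilon t_j+\varphi(kS_ga_j)-\varphi(kS_gb_j)\right]+2\pi n\,\mathbf 1_{\text{bad}}(k,g).\tag{5}$$
Every bracket is nonnegative, for any $k$ and any $g$ with $a_j\in gW^+$. This follows from property 1 of each of Lemma 3.2, Proposition 3.1 and Lemma 3.1. Since $w_i\le2\pi$, this proves (5) for bad pairs.

For a good pair, assign each $i\in I(k,g)$ to one covering path $P_j$ that contains its preimage. That path meets $gW$, so $a_j\in gW^+$. For almost every $k$, none of the endpoints in (5) is a target. Apply property 2 of Lemma 3.1 to each path $kS_g(P_j)$ with $a_j\in gW^+$ and the targets assigned to it. Summing gives (5).

*Step 3: averaging over the windows.* Subtract a constant from $\varphi$ so that $\varphi(0,0,0)=0$. By Lemma 3.1 and (F2), $\varphi$ is then bounded on bounded sets, uniformly over the instances. Define
$$\psi(a)=\int\rho(k)\varphi(ka)\,dk=\int\rho(ua^{-1})\varphi(u)\,du.$$
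Differentiating the second expression shows that, on bounded sets, the first derivatives of $\psi$ are $O(\sigma^{-1})$ and the second derivatives are $O(\sigma^{-2})$.

Integrate (5) against $\rho(k)\,dk\,dg$ over $g\in\mathcal G$. For each $i$ and $k$, the set of $g$ with $i\in I(k,g)$ has volume $\mathrm{vol}(D(W))$. The left side therefore becomes
$$Z_1\,\mathrm{vol}(D(W))\ge\varepsilon^4Z_1\,\mathrm{vol}(W).$$

Since the brackets are nonnegative, the integral of the $j$th one may be extended to all $g$ with $a_j\in gW^+$. This set has volume $\mathrm{vol}(W^+)$ for every $j$. The list of triples does not depend on $k$, so integration over $k$ replaces $\varphi$ by $\psi$. By property 3 of Proposition 3.1, with $\Psi(a)=\psi(ga)$, the brackets contribute at most
$$\varepsilon\,\mathrm{vol}(W^+)\sum_j\left[\left(1+O(\sigma^{-2}\ell)\right)t_j+\psi(a_j)-\psi(b_j)\right].$$
Here $\sigma^{-2}\ell=\sigma$. By property 2 of Lemma 3.2,
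$$\sum_j\left(\psi(a_j)-\psi(b_j)\right)=O(\sigma^{-1}\kappa J)=O(\sigma F(N)).$$
So the brackets contribute at most $(1+O(\sigma))\,\varepsilon\,\mathrm{vol}(W)F(N)$, whatever the instance.

Divide by $\varepsilon^4\mathrm{vol}(W)$, take expectations and use (4):
$$F(n)\le(1+O(\sigma))\,\varepsilon^{-3}F(N)+O\left(n\varepsilon^{-4}\ell^{-4}\exp(-N^{0.2})\right).$$
The last term is $o(1)$ because $n\le N^2$, and it is absorbed into the first. Finally, $\varepsilon^{-3}=(1+O(\sigma))(n/N)^{3/4}$. ■

*Proof of Theorem 3.1:* Apply Lemma 3.3 successively with $N,N^2,N^4,\dots$. The product of the error factors tends to 1 as $N\to\infty$, so
$$\sup_{n\ge N}\frac{F(n)}{n^{3/4}}\le(1+o(1))\frac{F(N)}{N^{3/4}}.$$
Hence $F(n)/n^{3/4}$ is bounded, and its upper and lower limits agree. Call the limit $\sqrt L\,\beta(L)$. Property 3 of Proposition 2.1 gives $\beta(L)\ge1/4$.

By (1) with $t=n^{2/3}$ and the Borel–Cantelli lemma, $Z_1/n^{3/4}$ has the same limit almost surely. We have
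$$Z_1\le C_{ap}\le C_{hk}\le C_{opt}\le C_{alg}.$$
The proof of Theorem 2.1 gives $C_{alg}\le(1+O(n^{-1/8}))Z_1$ outside events whose probabilities are summable. This proves the four limits.

It remains to vary $L$. Magnifying the cycles by $u\ge1$ gives $\beta(uL)\le\sqrt u\,\beta(L)$. For a positive integer $j$, divide a square of side $jL$ into $j^2$ squares of side $L$. Each receives $(1+o(1))n/j^2$ targets, and covering them separately gives $\beta(jL)\le\beta(L)$. For $L\ge L_0\ge1$ and $j=\lfloor L/L_0\rfloor$, it follows that
$$\beta(L)\le\sqrt{1+1/j}\;\beta(L_0).$$
Thus $\beta\le\sqrt2\,\beta(1)$, and $\beta(L)\to\inf\beta$ as $L\to\infty$. Restoring the scale $r$ completes the proof. ■

## IV. Conclusions

For dense, uniformly located Dubins targets with uniform or fixed headings, the assignment bound on the transformed graph was shown to be asymptotically exact. One assignment problem, followed by patching, gives an asymptotically optimal solution. For uniform headings in a fixed square, the optimal cost obeys a limit law whose constant does not depend on the number or placement of the depots.

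These results agree with both trends reported in [1]. They do not account for the numerical gaps measured there, since those experiments have $\lambda\le4$ and our constants are large. The value of $\beta$ and the true order of the gap remain open.

## References

[1] P. Oberlin, S. Rathinam, S. Darbha, A transformation for a Multiple Depot, Multiple Traveling Salesman Problem, American Control Conference, 2009.

[2] L. E. Dubins, On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents, American Journal of Mathematics 79 (1957).

[3] M. R. Rao, A note on the multiple traveling salesmen problem, Operations Research 28(3) (1980) 628-632.

[4] M. Christalla, V. Traub, Approximation algorithms for Asymmetric Multi-Path TSP, arXiv:2611.26188, 2026.

[5] J. Beardwood, J. H. Halton, J. M. Hammersley, The shortest path through many points, Proceedings of the Cambridge Philosophical Society 55 (1959) 299-327.

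[6] M. X. Goemans, D. J. Bertsimas, Probabilistic analysis of the Held and Karp lower bound for the Euclidean traveling salesman problem, Mathematics of Operations Research 16 (1991) 72-89.

[7] A. Frieze, W. Pegden, Separating subadditive Euclidean functionals, arXiv:1501.01944.

[8] R. M. Karp, A patching algorithm for the nonsymmetric traveling-salesman problem, SIAM Journal on Computing 8 (1979) 561-573.

[9] K. Savla, E. Frazzoli, F. Bullo, Traveling salesperson problems for the Dubins vehicle, IEEE Transactions on Automatic Control 53(6) (2008) 1378-1391.

[10] J. Le Ny, E. Feron, E. Frazzoli, On the Dubins traveling salesman problem, IEEE Transactions on Automatic Control 57(1) (2012) 265-270.

[11] A. Adler, S. Karaman, The stochastic traveling salesman problem and orienteering for kinodynamic vehicles, IEEE International Conference on Robotics and Automation, 2016.

[12] A. Adler, O. Gal, S. Karaman, Agility and target distribution in the Dynamic Stochastic Traveling Salesman Problem, arXiv:2302.00243, 2023.

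[13] A. M. Frieze, G. Galbiati, F. Maffioli, On the worst-case performance of some algorithms for the asymmetric traveling salesman problem, Networks 12 (1982) 23-39.

[14] S. H. Tijs, T. Parthasarathy, J. A. M. Potters, V. Rajendra Prasad, Permutation games: another class of totally balanced games, OR Spektrum 6 (1984) 119-123.

[15] C. McDiarmid, On the method of bounded differences, Surveys in Combinatorics, Cambridge University Press, 1989, 148-188.
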